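# HARD DECISIONS OF CONTEXT TREE CLASSIFIERS ON I.I.D. STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study the labels output by the "Piecewise LDA via CTW" classifier of Ozkan et al. Its guarantee concerns a soft decision, whereas the classifier reports the sign of that decision, which can make twice as many mistakes as the best partition. We show that this factor disappears on i.i.d. streams. For a tree of $N$ nodes with nearest-mean LDA at each node, the sign has expected regret $\tilde O(N^{1/3}T^{2/3})$ after $T$ points, for every i.i.d. source in every dimension. If the label noise is bounded away from zero, the same rate holds for arbitrary binary node classifiers that ignore the order of their training data, with no stability assumption. For this general class we prove a lower bound of $\Omega(N^{1/3}T^{2/3})$ when $T/N$ is large, so both exponents are exact.

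***Index Terms*—** Online; Competitive; Classification; Context tree; Weighted majority; LDA

## 1. INTRODUCTION

Context Tree Weighting (CTW) [1] efficiently combines all partitions defined by a tree, and has been used for decision trees [2] and piecewise linear prediction [3]. Ozkan et al. [4] place an online Linear Discriminant Analysis (LDA) classifier at every node. They prove that the weighted average of these classifiers competes with the best partition in squared loss. Their experiments, however, evaluate the sign of this average, and their proof uses neither the i.i.d. assumption in their problem definition nor any property of LDA. We ask whether these two unused ingredients make the sign competitive as well. We prove that they do. Moreover, under label noise, the only property of LDA that we need is that it forgets the order of its training data, and the worst-case regret over all such classifiers is $N^{1/3}T^{2/3}$ up to logarithmic factors.

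The sign is a deterministic weighted majority vote. On individual sequences, its mistake bound loses a factor of at least two [5], and no deterministic predictor has sublinear regret [6]. Randomized decisions with a tuned learning rate give regret $O(\sqrt{NT})$ [2, 7], but this is a different classifier. For fixed experts with i.i.d. losses, randomization is unnecessary [8]. In contrast, our experts are retrained after every point, so their losses are dependent and their decisions need not converge. Our approach is closest to that of [9], where regret is bounded through the frequency of near ties. There, ties are rare because the algorithm adds independent random walks to the losses. We add nothing, and exploit the random order of the data instead. To our knowledge, no sublinear regret bound was known for the vote in this setting.

We define the problem in Section 2 and examine a single split in Section 3. We prove the upper bounds in Section 4 and the lower bound in Section 5.

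## 2. PROBLEM DEFINITION

We observe i.i.d. points $z_t=(x_t,y_t)$ from a source $P$, where $x_t$ lies in a box of any dimension and $y_t\in\{-1,1\}$. Let $S_t$ be the multiset of the first $t$ points. For $0<\delta\le1/2$, let
$$\mathcal X_\delta=\{x:\ \delta\le P(y=1|x)\le1-\delta\}.$$
The source is "$\delta$-noisy" if $x\in\mathcal X_\delta$ almost surely.

A context tree of depth $K\ge1$ has $N=2^{K+1}-1$ nodes. Each node is a region, which its two children partition. Node $\nu$ has an "order-invariant rule" $f_\nu$, i.e., a measurable function that labels $x_t\in\nu$ as $f_\nu(S_{t-1},x_t)\in\{-1,1\}$.

The LDA rule of [4] is an example. Let $n_\pm$ and $s_\pm$ be the number and the vector sum of the past points of each class in $\nu$. The rule outputs $1$ if $n_-=0$, outputs $-1$ if $n_+=0<n_-$, and otherwise outputs
$$\operatorname{sign}\left(\|x-s_-/n_-\|^2-\|x-s_+/n_+\|^2\right).\tag{1}$$
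Here $\operatorname{sign}(0)=1$. The offset is not specified in [4], and (1) takes the midpoint of the class means.

Let $m_\nu$ be the number of mistakes made so far by $\nu$ in its region, and let $m=(m_\nu)$. For a pruning $\mathcal P$, let $m(\mathcal P)$ be the sum of $m_\nu$ over its leaves, and let $\Gamma(\mathcal P)$ be its number of nodes of depth less than $K$. Then $\sum_{\mathcal P}2^{-\Gamma(\mathcal P)}=1$ [1]. CTW gives $\mathcal P$ a weight proportional to $2^{-\Gamma(\mathcal P)}e^{-\lambda m(\mathcal P)}$, where $\lambda>0$ is fixed ($\lambda=2/h$ in [4]). Let $\mu_\nu$ be the total normalized weight of the prunings that have $\nu$ as a leaf. The hard decision and its regret are
$$\hat y_t=\operatorname{sign}\Big(\sum_{\nu\ni x_t}\mu_\nu f_\nu(S_{t-1},x_t)\Big),\qquad \mathrm{Reg}_T=\sum_{t=1}^T1\{\hat y_t\ne y_t\}-\min_{\mathcal P}m(\mathcal P),$$
where the minimum is taken at time $T$. With the rule (1), the competitors are the online algorithms of the class $C_l$ in [4]. Below, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\lambda$ and, when noise is assumed, on $\delta$.

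## 3. HARD DECISIONS ON A SINGLE SPLIT

In this section, we take $K=1$ to show the role of each assumption and the origin of the exponent $2/3$. Suppose that the data arrive at a point $x_0$ of the left leaf, where the root predicts $d\in\{-1,1\}$ and the leaf predicts $-d$. The lead $\Delta=m_{\rm leaf}-m_{\rm root}$ changes by $yd$ in each round. If $\Delta\ne0$, the vote follows the leader. If $\Delta=0$, the smaller mistake count does not increase. Hence, the regret is exactly the number of mistakes made at ties. It is linear in each of the following cases.

* **LDA on a stream that is not i.i.d.** Start with $(x_1,1),(x_0,1),(x_0,-1)$, where $x_1$ is in the right leaf, and then repeat $(x_0,-1),(x_0,1)$. From round four on, the root predicts $-1$, the leaf predicts $1$, and the vote is always wrong.
* **Order-invariant rules without noise.** Let every point be $(x_0,-1)$ and let $d=(-1)^{|S|}$. Every second round is a mistake at a tie.
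* **Noise without order invariance.** Let $P(y=1)=1-\delta>1/2$, and let the leader always predict $-1$. Then $\Delta$ drifts toward zero, so ties have positive frequency. Each is a mistake with probability at least $\delta$.

An order-invariant rule cannot read $\Delta$, but it can track $\Delta$ approximately.

**Lemma 1.** *Let the labels be i.i.d. with $P(y=1)=1-\delta>1/2$, and let $W_k$ be the sum of the first $k$ labels. For all large $n$, there is a rule $d=d(W_k)$ for which the expected number of ties in $n$ rounds is $\gtrsim n^{2/3}$.*

**Proof:** Let $M=\lceil An^{1/3}\rceil$ for a large constant $A$. Let $\phi$ be the triangle wave of period $4M$ with $\phi(v)=v$ for $|v|\le M$, whose corners are the odd multiples of $M$. With $\varrho=\delta/(1-\delta)$, set
$$d(v)=\phi(v+1)-\phi(v),\qquad\psi(v)=-\sum_{j\ge1}\varrho^jd(v-j).$$
When $W_k=v$, the increment of $\Delta_k-\phi(W_k)$ is $1\{y=-1\}(d(v-1)-d(v))$. Since $(1-\delta)\psi(v+1)-\delta\psi(v)=-\delta d(v)$, the increment of $\psi(W_k)$ has the same mean. Thus
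$$Z_k=\Delta_k-\phi(W_k)-\psi(W_k)+\psi(0)$$
is a martingale. Its increment is $O(\varrho^r)$ when $W_k$ is at distance $r$ from the corners. The walk visits each integer at most $1/(1-2\delta)$ times in expectation, so $EZ_n^2\lesssim1+n/M$.

Since $\psi$ is bounded, Kolmogorov's inequality shows that, for large $A$, we have $|\Delta_k-\phi(W_k)|<M$ for all $k\le n$ with probability at least $3/4$. Also, $W_n\ge(1-2\delta)n/2$ with probability at least $3/4$. On both events, the walk passes $\gtrsim n/M$ consecutive corners, at which $\Delta$ has alternating signs. A tie occurs between any two of them. ∎

## 4. HARD DECISIONS VIA CTW

We now show that, up to logarithmic factors, this construction is the worst case.

**Theorem 1.** *Let the stream be i.i.d. and $T\ge2$.*

*(a) With the LDA rule (1) at every node, for every source,*
$$E\,\mathrm{Reg}_T\le C_\lambda K^2N^{1/3}T^{2/3}(\ln T)^{c},$$
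*where $c$ is an absolute constant.*

*(b) With arbitrary order-invariant rules, for every $0<\delta\le1/2$,*
$$E\,\mathrm{Reg}_T\le C_{\lambda,\delta}K^2N^{1/3}T^{2/3}(\ln T)^2+T\,P(x\notin\mathcal X_\delta).$$

Note that $K<\log_2N$ and that the last term vanishes for a $\delta$-noisy source. For a fixed tree, (b) also gives $E\,\mathrm{Reg}_T\le o(T)$ whenever $0<P(y=1|x)<1$ almost surely.

We first reduce the regret to near ties. We then bound the Fourier transform of the lead, using stability of the disagreement between two nodes. LDA has this stability directly. For general rules, we derive a weighted form of it from the label noise.

### 4.1. Near ties and the order of the data

For a node $\nu'$ and an ancestor $\nu$, define
$$d_{\nu\nu'}=\tfrac12(f_\nu-f_{\nu'})\in\{-1,0,1\},\qquad\Delta_{\nu\nu'}(m)=\lambda^{-1}\ln(\mu_\nu/\mu_{\nu'}).$$
A point $(x,y)$ with $x\in\nu'$ changes $\Delta_{\nu\nu'}$ by exactly $y\,d_{\nu\nu'}(S,x)$.

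**Lemma 2.** *For every stream and every set $\mathcal X$,*
$$\mathrm{Reg}_T\le\frac{N\ln2}{\lambda}+\#\{t:x_t\notin\mathcal X\}+C_\lambda\sum_{t:\,x_t\in\mathcal X}\ \sum_{\nu,\nu'}d_{\nu\nu'}^2\,e^{-\lambda|\Delta_{\nu\nu'}|},$$
*where the inner sum is over pairs on the path of $x_t$, evaluated before the update.*

**Proof:** Let $\omega$ be the weight of the prunings that err in round $t$, and let $l_t=-\lambda^{-1}\ln(1-\omega+\omega e^{-\lambda})\ge0$. Telescoping gives $\sum_tl_t\le\min_{\mathcal P}m(\mathcal P)+N\ln2/\lambda$. If the vote errs, then $\omega\ge1/2$ and
$$1-l_t=\lambda^{-1}\ln\big(1+(e^\lambda-1)(1-\omega)\big)\le\min\{1,C_\lambda\,\omega(1-\omega)\}.$$
Finally, $\omega(1-\omega)=\sum\mu_\nu\mu_{\nu'}d_{\nu\nu'}^2$ and $\mu_\nu\mu_{\nu'}\le e^{-\lambda|\Delta_{\nu\nu'}|}$. ∎

Let $q_S$ be the law of $m$ when $S$ is streamed in uniformly random order. Let $q_{S,z}$ be its law when this stream is followed by $z$. By order invariance, $q_{S,z}$ is a translate of $q_S$. Define $\kappa(S,z)=\|q_{S,z}-q_{S+z}\|_1$. The next lemma adapts the entropy method for random walks [10].

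**Lemma 3.** $\sum_{t<T}E\,\kappa(S_t,z_{t+1})^2\le2N\ln(T+1)$.

**Proof:** By exchangeability, $q_{S_{t+1}}=E[q_{S_t,z_{t+1}}|S_{t+1}]$. Translation preserves entropy, so Pinsker's inequality gives
$$E\,\mathrm{Ent}(q_{S_{t+1}})-E\,\mathrm{Ent}(q_{S_t})=E\,\mathrm{KL}(q_{S_t,z_{t+1}}\|q_{S_{t+1}})\ge\tfrac12E\,\kappa(S_t,z_{t+1})^2.$$
We sum over $t$ and use that $m$ takes at most $(T+1)^N$ values. ∎

### 4.2. From stability to Fourier decay

In Sections 4.2 and 4.3, we fix a law for the labeled points, and $z=(x,y)$, $z'=(x',y')$ denote fresh independent points. Let $B_s$ be a sample of Poisson size with mean $s$, and define
$$Q_sF(S)=EF(S+B_s),\qquad\nabla_zF(S)=F(S+z)-F(S).$$
We use Mecke's formula $E\sum_{z\in B_s}F(B_s,z)=sEF(B_s+z,z)$ and two standard facts for bounded functions [11]:
$$E_z|Q_s\nabla_zF|^2\le s^{-1}Q_s|F|^2,\tag{2}$$
$$Q_\ell(FF')-Q_\ell F\,Q_\ell F'=\int_0^\ell Q_{\ell-s}E_z[Q_s\nabla_zF\cdot Q_s\nabla_zF']\,ds.\tag{3}$$
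For (2), correlate $F$ with $\sum_{z\in B_s}\varphi(z)$, which has variance $sE|\varphi|^2$, and apply Cauchy–Schwarz. For (3), differentiate $Q_{\ell-s}(Q_sF\,Q_sF')$ in $s$.

Let $\Pi$ be a Poisson sample of mean size $\tau$. Let $u(S)$ be complex with $|u|\le1$, let $d(S,x)\in\{-1,0,1\}$, and let $0<\theta\le\pi$. Define
$$\epsilon(S,z)=|u(S+z)-e^{i\theta yd(S,x)}u(S)|,\qquad\Lambda=|E[u(\Pi)d(\Pi,x)^2]|.$$
Put $L=\ln(e+\tau)$, and let $\eta>0$ be any number with
$$\eta^2\ge E\,\epsilon(\Pi,z)^2+1/\tau.\tag{4}$$
Our goal is to bound $\Lambda$ in terms of $\eta$. For $0<\ell\le\tau$, let $\Pi'$ be obtained from $\Pi$ by resampling an independent Poisson block of mean size $\ell$. The next proof is a block version of the leave-one-out variance calculation in [12].

**Lemma 4.** *For $A(S)\in[0,1]$, let $U=E\big[|A(\Pi)-A(\Pi')|+A(\Pi)1\{d(\Pi,x)\ne d(\Pi',x)\}\big]$. Then*
$$|E[Aud^2]|\lesssim U+(\eta+\sqrt{U/\ell})/\theta.$$

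**Proof:** Let $\vartheta=|e^{i\theta}-1|\ge2\theta/\pi$ and $F(S,z)=A(S)(e^{-i\theta yd(S,x)}-1)/\vartheta$. Then $|F|\le1$ and $F\nabla_zu=\vartheta Aud^2+O(\epsilon)$.

Split $\Pi$ into $\lfloor\tau/\ell\rfloor$ independent blocks $B^j$ of mean size $\ell$ and a remainder. Let $E^j$ integrate out block $j$, and set
$$F_j(z)=E^jF(\Pi,z),\qquad Z_j=\ell^{-1}\sum_{z\in B^j}F_j(z)-E_zF_j(z).$$
We have $E|F-F_j|\le2U$ and $|\nabla_zu|\le\vartheta+\epsilon$. By Mecke's formula,
$$E[u(\Pi)Z_j]=E[F_j\nabla_zu]=\vartheta E[Aud^2]+O(\vartheta U+\eta).$$
Also, $E^jZ_j=0$ and $E|Z_j|^2\le1/\ell$. Hence, for $j\ne k$,
$$E[Z_j\bar Z_k]=E\big[(Z_j-E^kZ_j)\overline{(Z_k-E^jZ_k)}\big],$$
$$E|Z_j-E^kZ_j|^2=\ell^{-1}E|F_j-E^kF_j|^2\le\ell^{-1}E|F-F_k|^2\le4U/\ell.$$
The average of the $Z_j$ thus has second moment $O(1/\tau+U/\ell)$. The claim follows from $|u|\le1$ and $\tau^{-1/2}\le\eta$. ∎

For LDA, we use a theorem of Kane [13, Corollary 3]. If each of any number of uniform bits is flipped independently with probability $p\le1/4$, then the sign of a polynomial of degree at most four changes with probability $O(\sqrt p\,\ln^{c_0}(1/p))$, where $c_0$ is absolute.

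**Lemma 5.** *Let $d$ be half the difference of two rules (1), each trained on $S$ together with some fixed points. Then $\Lambda\lesssim L^{c_0}(\theta^2\tau)^{-1/3}+\eta/\theta$.*

**Proof:** Draw a Poisson sample of mean size $2\tau$ and select $\Pi$ from it by fair bits. Flipping each bit with probability $\ell/\tau$ produces $\Pi'$. Given this sample and $x$, the quantities $n_\pm,s_\pm$ are affine in the bits. Each rule is determined by the signs of $n_+-\frac12$, of $n_--\frac12$, and of the quartic
$$n_+^2\|n_-x-s_-\|^2-n_-^2\|n_+x-s_+\|^2.$$
Let $\xi=(\theta^2\tau)^{-1/3}$. The claim is trivial if $\xi>1/2$. Otherwise, take $\ell=\tau\xi^2$ and $A=1$. Kane's theorem gives $U\lesssim\xi L^{c_0}$, and so $\sqrt{U/\ell}/\theta\lesssim\xi L^{c_0}$. We conclude by Lemma 4. ∎

### 4.3. Stability from label noise

We now assume that the law is $\delta$-noisy, so that summing a nonnegative quantity over a label costs at most a factor $1/\delta$ relative to its expectation. Let $a=|u|^2$ and $w(S,x)=a(S)d(S,x)$. We compare the two orders in which two points can arrive, as is done for additive functionals of Markov chains in [14]. We then follow the covariance proof of the Harris inequality [11], keeping track of errors.

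**Lemma 6.** *Let $\theta\le1/2$, $\theta^{-2}\le\ell\le\tau$ and $V=\frac12E(w(\Pi,x)-w(\Pi',x))^2$. Then*
$$V^2\lesssim\ell\eta^2/\theta+(\eta/\theta)\ln\ell+(\ell\eta^2)^{2/3}.$$

**Proof:** *Step 1: exchanging two points.* Let $b=\min\{1,\epsilon^2/\theta^2\}$ and $\rho=\eta^2/\theta^2$. Given $(S,x,x')$, consider the twelve "edges"
$$(S,z),\quad(S+z',z),\quad(S,z'),\quad(S+z,z'),\qquad y,y'\in\{-1,1\}.$$
Let $\epsilon^*$ and $b^*$ be the sums of $\epsilon$ and $b$ over them. By Mecke's formula, $\epsilon\le2$ and $4(v-2)^+\le(v-1)^2$,
$$E\,\epsilon(\Pi+z',z)^2=E\big[\tfrac{|\Pi|}{\tau}\epsilon(\Pi,z)^2\big]\le2E\,\epsilon(\Pi,z)^2+1/\tau\le2\eta^2.$$
Hence, at $S=\Pi$, we have $E\epsilon^{*2}\lesssim\eta^2$ and $Eb^{*2}\lesssim Eb^*\lesssim\rho$.

The two paths from $S$ to $S+z+z'$ give $|u(S)|\,|e^{i\theta k}-1|\le\epsilon^*$, where
$$k=yd(S,x)+y'd(S+z,x')-y'd(S,x')-yd(S+z',x)$$
is an integer with $|k|\le4$. If $k\ne0$ for some pair of labels, then $a(S)\lesssim b^*$. Otherwise, summing $y'k$ over both labels gives
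$$d(S+(x,1),x')+d(S+(x,-1),x')=2d(S,x').$$
Since $d\in\{-1,0,1\}$, either all three values agree, or $d(S,x')=0$ and the other two are opposite.

Let $w_\pm(S)=a(S)1\{d(S,x')=\pm1\}$ and $\tilde z=(x,-y)$. Since $|\nabla_za|\le2\epsilon$, in all cases we obtain
$$\nabla_zw_\pm\ge-C(b^*+\epsilon^*),\qquad|\nabla_zw_+-\nabla_{\tilde z}w_-|\le C(b^*+\epsilon^*).\tag{5}$$

*Step 2: an approximate Harris inequality.* Fix $x'$ and the part $S_0$ of $\Pi$ that is not resampled. Write $\langle F\rangle=\int_0^\ell(Q_{\ell-s}E_zF)(S_0)\,ds$, and define
$$G_\pm=Q_s\nabla_zw_\pm,\quad G=G_+-G_-,\quad\beta=Q_s(b^*+\epsilon^*),\quad I=\langle\beta|G|\rangle,\quad M_\pm=Q_\ell w_\pm(S_0).$$
Since $w_+w_-=0$, (3) gives $M_+M_-=-\langle G_+G_-\rangle$. When $G_+G_-<0$, the negative factor is at least $-C\beta$ by (5), and the positive factor is at most $|G|$. Thus $M_+M_-\lesssim I$.

The second part of (5) gives $|G(z)|\le|G_-(z)|+|G_-(\tilde z)|+C\beta$. Multiplying by $|G|$, we obtain
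$$G^2\lesssim G_-(z)^2+G_-(\tilde z)^2+\beta|G|.$$
By (3), $\langle G_-^2\rangle$ is the conditional variance of $w_-$, which is at most $M_-$. Hence $\langle G^2\rangle\lesssim M_-+I$. The same holds with $M_+$, so $\langle G^2\rangle\lesssim\sqrt I+I$. Since $\langle G^2\rangle$ is the conditional variance of $w$, it is at most one and has mean $V$. Therefore,
$$V^2\lesssim EI=\int_0^\ell E\big[(b^*+\epsilon^*)|G|\big]\,ds.\tag{6}$$
In this integrand, we write $\Pi=\Pi_{\tau-s}+B_s$ and evaluate $b^*,\epsilon^*$ at $\Pi$ and $G=G(z,x')$ at $\Pi_{\tau-s}$.

*Step 3: bounding the errors.* By Cauchy–Schwarz, $\epsilon^*$ contributes $O(\eta\sqrt{\ell V})$ to (6). For $b^*$, let $H(x,x')=\sum_y|G((x,y),x')|$. By (2), $E_xH(x,x')^2\lesssim1/s$ for every $x'$ and $\Pi_{\tau-s}$. We claim that
$$E\big[(b(\Pi,z')+b(\Pi+z,z'))H(x,x')\big]\lesssim\rho/\sqrt s+\sqrt\rho/s.\tag{7}$$
For the first term, integrate over $x$. By Mecke's formula, the second term equals
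$$E\Big[b(\Pi,z')\,s^{-1}\sum_{z\in B_s}H(x,x')\Big].$$
Given $\Pi_{\tau-s}$ and $z'$, the normalized sum has mean $O(s^{-1/2})$ and variance $O(s^{-2})$. Since $Eb^2\le Eb\le\rho$, (7) follows.

This handles the edges that add $x'$. By symmetry, (7) also handles the edges that add $x$, but with $H(x',x)$ in place of $H(x,x')$. To compare the two, write
$$j_z(S)=\operatorname{Im}\big(u(S+z)\overline{u(S)}\big)=y\,w(S,x)\sin\theta+r_z(S),\qquad|r_z(S)|\le\epsilon(S,z).$$
Direct expansion gives
$$\nabla_zj_{z'}-\nabla_{z'}j_z=\operatorname{Im}\Big[\big(u(S+z+z')-u(S)\big)\overline{\big(u(S+z)-u(S+z')\big)}\Big]=O(\theta^2+\epsilon^{*2}).$$
We apply $Q_s$, divide by $\sin\theta$, take $y'=y$, and sum absolute values over $y$. This yields
$$H(x,x')\le H(x',x)+J+O(\theta+Q_s\epsilon^{*2}/\theta),$$
where $J=\sum_{y=y'}(|Q_s\nabla_zr_{z'}|+|Q_s\nabla_{z'}r_z|)/\sin\theta$. By (2), $EJ^2\lesssim\rho/s$, so $E[b^*J]\lesssim\rho/\sqrt s$. Since $b^*\le12$, the last term contributes $O(\rho\theta+\eta^2/\theta)=O(\eta^2/\theta)$. Altogether,
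$$E[b^*|G|]\lesssim\rho/\sqrt s+\sqrt\rho/s+\eta^2/\theta.$$
For $s\le1$, we use $E[b^*|G|]\lesssim\rho$ instead. Since $\rho\sqrt\ell\le\ell\eta^2/\theta$, (6) becomes
$$V^2\lesssim\ell\eta^2/\theta+(\eta/\theta)\ln\ell+\eta\sqrt{\ell V}.$$
If the last term dominates, then $V^2\lesssim(\ell\eta^2)^{2/3}$. ∎

**Lemma 7.** *For a $\delta$-noisy law, $\Lambda\lesssim\eta/\theta^2$. If moreover $\theta\le\min\{1/2,\eta^{1/3}\}$, then $\Lambda\lesssim\sqrt L\,\eta^{2/3}/\theta$.*

**Proof:** Reweighting the label to be uniform gives
$$E\left[\frac{\nabla_zu(\Pi)}{2P(y|x)}\right]=(\cos\theta-1)E[ud^2]+O(\eta).$$
The left side is $O(\tau^{-1/2})$ by (2), which proves the first claim.

For the second, let $\xi=\eta^{2/3}/\theta$, so that $\theta\le\xi$. We first show that
$$|E[u|u|^4d^2]|\lesssim\xi\sqrt L.\tag{8}$$
This is trivial if $\xi\ge1$. Otherwise, take $\ell=1/(\theta^2\xi)=\xi\eta^{-4/3}$, which lies in $[\theta^{-2},\tau]$ by (4). Then $\ell\eta^2/\theta=\xi^2$, $\eta/\theta\le\xi^2$ and $\ell\eta^2\le\xi^3$, so Lemma 6 gives $V\lesssim\xi\sqrt L$.

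Let primes denote values at $\Pi'$. By (3), $E(a-a')^2\le8\ell\eta^2$. Moreover,
$$a^21\{d\ne d'\}\le a^2(d-d')^2\le2(w-w')^2+2(a-a')^2.$$
With $A=a^2$, we therefore have $U\lesssim V+\eta\sqrt\ell\lesssim\xi\sqrt L$. Since $\sqrt{U/\ell}/\theta=\sqrt{U\xi}$, Lemma 4 gives (8).

To remove the factor $|u|^4$, let $u_\sigma=u/\max\{|u|,\sigma\}$ for $0<\sigma\le1$. This map is $1/\sigma$-Lipschitz and commutes with rotations. Hence, (8) holds for $u_\sigma$ with $\eta/\sigma$ in place of $\eta$. We conclude from $\int_0^1\sigma^{-2/3}d\sigma=3$ and the identity
$$u=\tfrac15u|u|^4+\tfrac45\int_0^1u_\sigma|u_\sigma|^4\,d\sigma.\qquad∎$$

### 4.4. Proof of Theorem 1

We may assume $N\le T$, since $\mathrm{Reg}_T\le T$. Apply Lemma 2 with $\mathcal X$ the whole box in (a), and with $\mathcal X=\mathcal X_\delta$ in (b). Fix two depths, and let $d,\Delta$ refer to the nodes $\nu\supset\nu'$ at these depths that contain $x$. Define
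$$\Phi(S,x)=1\{x\in\mathcal X\}\,d(S,x)^2\sum_mq_S(m)e^{-\lambda|\Delta(m)|}.$$
The expected contribution of these depths in round $n+1$ is $E\Phi(S_n,x)$.

Let $\Pi_t$ be a Poisson sample from $P$ of mean size $t$. We have $\int_0^{2T}\Pr(|\Pi_t|=n)\,dt=\Pr(|\Pi_{2T}|>n)$, which is at least $1/2$ for $n<T$. Together with Lemma 3 and Jensen's inequality, this gives
$$\sum_{n<T}E\Phi(S_n,x)\le2\int_0^{2T}E\Phi(\Pi_t,x)\,dt,\qquad\int_0^{2T}E\kappa(\Pi_t,z)^2\,dt\le2N\ln(2T+1).\tag{9}$$

Fix a region $R=\nu'\cap\mathcal X$ of probability $p>0$, and condition on the points $O$ of $\Pi_t$ outside $R$. The points inside form a Poisson sample of mean size $\tau=pt$ from $P(\cdot|x\in R)$. For real $\theta$, set
$$u_\theta(S)=\sum_mq_{O+S}(m)e^{i\theta\Delta(m)}.$$
A last point $z$ in $R$ shifts $\Delta$ by $yd$, so $\epsilon(S,z)\le\kappa(O+S,z)$. Thus (4) holds for all $\theta$ with the same value
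$$\eta^2=1/(pt)+E[\kappa(\Pi_t,z)^2\mid O,\ x\in R].$$
The factor $e^{i\theta yd}$ is $2\pi$-periodic in $\theta$, and conjugation reverses the sign of $\theta$. Hence, Lemmas 5 and 7 apply to $u_\theta$ with $\theta$ replaced by its distance to $2\pi\mathbb Z$.

Take the minimum of their bounds and the trivial bound $\Lambda\le1$. Its integral over $(0,\pi]$ is $O(\eta^{2/3}L^{c_1})$, with $c_1=c_0+1$ in (a) and $c_1=3/2$ in (b). Indeed, this is trivial for $\eta>1/8$. Otherwise, split the integral at $\eta^{2/3}$ and $\eta^{1/3}$, and use $\tau^{-1/3}\le\eta^{2/3}$ and $\ln(1/\eta)\le L$.

Next,
$$e^{-\lambda|\Delta|}=\int_{\mathbb R}e^{i\theta\Delta}\frac{\lambda\,d\theta}{\pi(\lambda^2+\theta^2)},$$
and the $2\pi$-periodization of this density is bounded. Averaging over $O$ with Jensen's inequality, we obtain for $t\le2T$
$$E[\Phi(\Pi_t,x)1_R(x)]\lesssim(\ln T)^{c_1}p^{2/3}\big(1/t+E[\kappa^21_R(x)]\big)^{1/3}.$$
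Hölder's inequality over the at most $N$ disjoint regions gives
$$E\Phi(\Pi_t,x)\lesssim(\ln T)^{c_1}(N/t+E\kappa^2)^{1/3}.$$
By (9) and Hölder's inequality in $t$, the two depths contribute $O(N^{1/3}T^{2/3}(\ln T)^{c_1+1/3})$. There are at most $K^2$ pairs of depths. ∎

## 5. TIGHTNESS OF THE BOUND

In this section, we run the construction of Section 3 in parallel across the tree.

**Theorem 2.** *Let $0<\delta<1/2$ and $\lambda>0$. There are constants $c,C>0$ such that, for all $K\ge1$ and $T\ge CN$, some $\delta$-noisy i.i.d. source and some order-invariant rules satisfy*
$$E\,\mathrm{Reg}_T\ge cN^{1/3}T^{2/3}.$$
*The rules depend on $T$, and each reads only the data in its own region.*

**Proof:** Call the $B=2^{K-1}$ nodes of depth $K-1$ "cells". Choose one point in the left child of each cell, and let $x$ be uniform on these points. Let $y$ be independent of $x$ with $P(y=1)=1-\delta$. Each cell predicts $d$ and its left child predicts $-d$, where $d$ is the rule of Lemma 1 for $n=\lfloor T/(2B)\rfloor$, applied to the labels in that cell. All other nodes predict $-1$.

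We first show that the ancestors of a cell rarely affect the vote. Suppose that an ancestor $\nu$ contains $k\ge2$ cells and has label sum $W$. Replacing the leaf $\nu$ by the better of the two options in each of its cells saves at least $W/2$ mistakes and reduces the prior by a factor of at most $4^k$. Hence,
$$\mu_\nu\le4^ke^{-\lambda W/2}.$$
After $t$ rounds, $W$ has mean $(1-2\delta)kt/B$ and variance at most $kt/B$. Summing Chebyshev's inequality over $k=2,4,\dots$, all ancestors of the current cell have $W$ at least half its mean, except with probability $O(B/t)$.

On this event, if $t/B$ exceeds a large constant, the ancestors have total weight below $\frac12\tanh(\lambda/2)$. When the cell and its left child are not tied, their weights differ by at least $\tanh(\lambda/2)$ times their sum, so the vote follows their leader. The expected number of untied rounds in which it fails to do so is therefore $O(B\ln(T/B))$.

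Each cell receives at least $n$ points with probability at least $1/2$, independently of its labels. By Lemma 1, the expected number of rounds at ties is $\gtrsim Bn^{2/3}$, and each is a mistake with conditional probability at least $\delta$. Comparing, as in Section 3, with the pruning that takes the better option in every cell, we obtain
$$E\,\mathrm{Reg}_T\ge c'B(T/B)^{2/3}-O(B\ln(T/B)).$$
Since $N=4B-1$, the claim follows for large $C$. ∎

## 6. CONCLUSIONS

We proved that the hard decisions of Piecewise LDA via CTW, with the nearest-mean rule, compete with the best partition on every i.i.d. source. This requires no randomization and no tuning of the weighting parameter. Under label noise, the guarantee extends to all order-invariant binary node classifiers, for which the worst-case regret is $N^{1/3}T^{2/3}$ up to logarithmic factors. Our lower bound uses rules designed to create ties, so it does not determine whether LDA itself admits a smaller exponent.
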